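# Convergence of Gaussian belief propagation for nonsymmetric linear systems is undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian belief propagation (GaBP) solves $\mathbf{Ax}=\mathbf b$ whenever $\mathbf A$ has unit diagonal and $\|\mathbf I-\mathbf A\|_\infty<1$, with or without symmetry. We show that immediately beyond this bound its error can follow an arbitrary computation. For every rational $\delta>0$, it is undecidable whether the approximate solutions converge for all $\mathbf b$, given an invertible rational matrix with unit diagonal and $\|\mathbf I-\mathbf A\|_\infty\le1+\delta$. In fact the problem is $\Pi^0_3$-complete, for nonsymmetric matrices of one fixed size and sparsity pattern that do not depend on $\delta$. We also construct a single matrix in this class for which the solver converges with no computable rate. The results concern undamped GaBP in exact arithmetic with zero initial messages, under the flood schedule or the sequential red-black schedule.

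## 1 Introduction

The first question about an iterative solver for

$$\mathbf{Ax}=\mathbf b \tag{1}$$

is to describe the invertible matrices for which it converges. For the Jacobi and Gauss-Seidel methods a spectral radius gives the complete answer. GaBP is harder to analyze, because its coefficients are themselves produced by a nonlinear iteration.

For symmetric matrices, Weiss and Freeman [14] proved convergence under diagonal dominance. Malioutov, Johnson and Willsky [6] weakened this to walk-summability, which for unit diagonal reads $\rho(|\mathbf I-\mathbf A|)<1$. Shental et al. [10] developed GaBP as a linear solver and listed its exact convergence conditions and its rate as open problems. For positive-definite matrices and a specified set of initial messages, Su and Wu [11] found a necessary and sufficient condition for convergence of the Gaussian beliefs. Watanabe [13] has recently given a detailed description of the fixed points in the symmetric case.

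Fanaskov [4] extended the solver to nonsymmetric matrices and proved that $\rho(|\mathbf I-\mathbf A|)<1$ still implies convergence for every $\mathbf b$. Rates under this condition are studied in [15]. It is natural to ask whether the condition of [4] can be improved to a criterion. We show that no decidable criterion exists, even arbitrarily close to diagonal dominance. The construction uses both features that [4] adds to GaBP: negative products $A_{ij}A_{ji}$, and edges with $A_{ij}\ne0=A_{ji}$.

Specifically, we:

- construct, for any register machine, matrices for which the number of correct digits produced by GaBP tracks one register (Theorem 2.2);
- determine the exact degree of undecidability of convergence, and show that termination of the residual test is undecidable too (Corollary 2.3(a), (b));
- rule out computable error bounds, even for one fixed matrix on which the solver converges (Corollary 2.3(c)).

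Convergence always refers to the approximate solutions, computed in exact arithmetic from zero initial messages. The precision messages in our examples do not converge.

Undecidability is known for maps designed to simulate machines, such as piecewise affine maps (Moore [7]) and polynomial maps (Moosbrugger [8]). Here the update rule and the initial point are prescribed, and only the matrix can be chosen. We know of no earlier undecidability result for GaBP. We borrow Conway's arithmetic encoding of machines [3], Bennett's idea of erasing a value by computing it a second time [2], and Kalman's deadbeat control [5]. Branching with a precision that grows in time also appears, in a different form, in [8].

Section 2 explains the idea and states the results. Section 3 makes the precision messages compute, and Section 4 transfers the computation to the approximate solutions. Section 5 discusses limitations. The longer proofs are in Appendices A–D.

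## 2 Gaussian belief propagation

### 2.1 Computation from the elimination perspective

Call $w_{ij}=A_{ij}A_{ji}$ the *weight* of an edge. Eliminating a variable with pivot $D$ adds $-w/D$ to the diagonal of its neighbour. So edges compute reciprocals and vertices compute sums, and these two operations generate all rational functions. The obstacle is that every edge also carries information backwards.

Consider a path $u-s-v$ with weights $1,r$ and with zero diagonal at $s$. Elimination from $u$ towards $v$ gives

$$D\mapsto-1/D\mapsto rD .$$

The path is linear, with gain $r$ in this direction and $1/r$ in the other. Three parallel paths with gains $2,2,-1$ have total gain $3$ forwards and $\frac12+\frac12-1=0$ backwards. This cancellation lets us direct the flow of information. The remaining work is to handle echoes, the zero initial messages, zero pivots, and the mean messages.

### 2.2 Update rules and errors

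The graph of $\mathbf A$ has an edge $j\to i$ if $i\ne j$ and $A_{ij}\neq0$. The edge is *one-way* if $A_{ji}=0$ and *two-way* otherwise. Messages vanish at $t=0$ and on absent edges. The flood schedule is

$$S_j=A_{jj}+\sum_k\Lambda_{kj},\qquad D_{ji}=S_j-\Lambda_{ij},\qquad \Lambda_{ji}(t+1)=-\frac{w_{ij}}{D_{ji}(t)}, \tag{2}$$

$$S_jx_j=b_j+\sum_km_{kj},\qquad m_{ji}(t+1)=-\frac{A_{ij}}{D_{ji}(t)}\,(S_jx_j-m_{ij})(t). \tag{3}$$

These are the rules [4, eq. (21)], with $\Lambda_{ji}=\widetilde\Lambda_{ji}A_{ji}$. We call $S_j$ a *total* and $D_{ji}$ a *pivot*. A run is *regular* if no total or pivot ever vanishes. This property does not depend on $\mathbf b$.

Suppose the graph is bipartite, with red and black vertices, and the sequential solver [4, Algorithm 1] visits the red vertices first. By induction, sweep $t$ produces $x_j(2t-2)$ at red vertices and $x_j(2t-1)$ at black ones. We call this the red-black schedule.

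**Lemma 2.1.** *For any vector $\mathbf y$, the quantities*

$$e_j=x_j-y_j,\qquad \varepsilon_{ji}=m_{ji}-\Lambda_{ji}y_i+A_{ij}y_j$$

*satisfy (3) in place of $x_j,m_{ji}$, with right-hand side $\mathbf b-\mathbf{Ay}$.*

*Proof.* Summation gives $\sum_k\varepsilon_{kj}=S_je_j-b_j+(\mathbf{Ay})_j$. Next, $\varepsilon_{ji}(t+1)$ equals $-A_{ij}/D_{ji}$ times

$$S_jx_j-m_{ij}-A_{ji}y_i-D_{ji}y_j=S_je_j-\varepsilon_{ij}.\qquad\square$$

For $\mathbf y=\mathbf A^{-1}\mathbf b$ we call $e_j$ and $\varepsilon_{ji}$ the *errors*. A one-way edge $j\to i$ carries no precision message, and on it $\varepsilon_{ji}(t+1)=-A_{ij}e_j(t)$.

### 2.3 Main results

A register machine has finitely many states and finitely many registers holding nonnegative integers. Each instruction either increments a register, or branches on whether a register is zero and decrements it if it is not. Our machines run forever, with halting replaced by an idle loop.

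Assign distinct primes to the states and registers, with $2$ for the first register. The *code* of a configuration is the prime of its state times the register primes raised to their contents. Given an integer $N$, slow the machine down by holding each configuration with code $n$ for $N(n+1)$ time steps. Let $r(t)$ be the content of the first register at time $t$.

**Theorem 2.2.** *For every register machine there are a bipartite directed graph $\Gamma$, an integer $N$ and a rational $\lambda\in(0,1)$ with the following property. From an initial configuration and a rational $\delta>0$ one can compute a rational matrix $\mathbf A$ with graph $\Gamma$, a rational vector $\mathbf b^\circ$ and a rational $c>0$ such that:*

1. *$\mathbf A$ is invertible, has unit diagonal, satisfies $\|\mathbf I-\mathbf A\|_\infty\le1+\delta$, and its run is regular.*
2. *For some $c'$, all $\mathbf b$ and all $t$, $\ \|\mathbf x(t)-\mathbf A^{-1}\mathbf b\|_\infty\le c'\|\mathbf b\|_\infty\lambda^{r(t)}$.*
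3. *For $\mathbf b=\mathbf b^\circ$ and all $t$, $\ \|\mathbf x(t)-\mathbf A^{-1}\mathbf b\|_\infty\ge c\,\lambda^{r(t)}$.*

*The same bounds, with $r(2t)$, hold for sweep $t$ of the red-black schedule.*

The proof is assembled in Section 4.3.

**Corollary 2.3.** *There is a graph $\Gamma$ such that the following holds for both schedules and every rational $\delta>0$. Consider the invertible rational matrices with graph $\Gamma$, unit diagonal and $\|\mathbf I-\mathbf A\|_\infty\le1+\delta$.*

*(a) The set of those for which the run is regular and converges to $\mathbf A^{-1}\mathbf b$ for every $\mathbf b$ is $\Pi_3^0$-complete. Hardness persists under the promise of regularity.*

*(b) Given such a matrix with a regular run, a rational $\mathbf b$ and a positive rational tolerance, it is undecidable whether $\|\mathbf{Ax}(t)-\mathbf b\|_\infty$ ever falls below the tolerance.*

*(c) For one such matrix, GaBP converges for every $\mathbf b$, but for some rational $\mathbf b$ the time after which the error stays below $2^{-d}$ is not bounded by any computable function of $d$.*

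*Proof.* Take a universal machine that receives a program for a sequence $s_0,s_1,\dots$ of nonnegative integers. It computes the terms in turn, without using the first register. After finding each term, it moves that register, initially zero, monotonically to the term. By Theorem 2.2, GaBP converges for all $\mathbf b$ if and only if $s_j\to\infty$.

(a) By linearity it suffices to test the coordinate vectors $\mathbf b$, so the definition of a limit shows that the set is $\Pi^0_3$. Every $\Pi^0_3$ set has the form

$$\{e:\ \text{for each } i,\ R(e,i,l)\text{ holds for only finitely many }l\}$$

with $R$ decidable [9, ch. 14]. If $j$ encodes the pair $(i,l)$, put $s_j=i$ when $R(e,i,l)$ holds and $s_j=j$ otherwise. Then $s_j\to\infty$ exactly when $e$ is in the set.

(b) Put $s_j=j$ if a given program halts within $j$ steps, and $s_j=0$ otherwise. Use $\mathbf b^\circ$ and the tolerance $c/(2\|\mathbf A^{-1}\|_\infty)$. The tolerance is reached exactly when the program halts.

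(c) Let $s_j$ list the halting set without repetition, so $s_j\to\infty$. A computable bound would give, for each $d$, a computable time after which $r(t)>d$. We could then decide whether $d$ is ever listed. $\square$

## 3 Computation by precision messages

We use an odd prime $p$ and its absolute value $|\cdot|_p$. Put

$$\mathcal O=\{\xi\in\mathbb Q:|\xi|_p\le1\},\qquad\mathcal U=1+p\mathcal O,\qquad\lambda=\frac1{1+p}.$$

The set $\mathcal U$ is a multiplicative group. The prime serves to exclude division by zero, since two numbers of different $p$-adic size cannot cancel. We often use the fact that every real open interval contains rationals of arbitrarily large $p$-adic size.

Write $(Tf)(t)=f(t+1)$. The notation $f\asymp g$ means that $|f/g|$ lies between two positive constants computable from the input.

### 3.1 A reversible recurrence

We first express the machine through linear combinations and reciprocals, in a form that can be run in both directions.

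**Proposition 3.1.** *For every register machine there are $p$ and integers $M_0<M$ such that, with $N=5(M-M_0)+4$, each initial configuration yields uniformly computable sequences $f_0=1,f_1,\dots,f_M$, defined for $t\ge-2N$, with values in $\mathcal U$ and with these properties:*

*(a) For $i>M_0$, the sequence $g_i=1/f_i$ is a rational linear combination of $f_0,\dots,f_{i-1}$.*

*(b) For $i\le M_0$, both $T^{N}f_i$ and $T^{-N}f_i$ are rational linear combinations of $f_0,\dots,f_M$ on $t\ge0$.*

*(c) $g_M(t)\asymp\lambda^{r(t)-t}$ for $t\geq 0$.*

*The coefficients in (a) and (b) depend only on the machine.*

The proof is in Appendix A.

### 3.2 The core

For the moment, allow $A_{jj}$ in (2) to be replaced by a time-dependent diagonal $d_j(t)$.

**Proposition 3.2.** *There is a rational matrix $\mathbf C$, depending only on the machine, with zero diagonal, $\|\mathbf C\|_\infty=\frac12$, and a bipartite graph of two-way edges, such that the following holds. For each initial configuration one can compute rational diagonals with*

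$$d_j(0)=d_j(1)=1,\qquad d_j(t)=0\quad(t\ge15),$$

*for which the run with off-diagonal part $\mathbf C$ is regular. Its totals have a computable $p$-adic bound, and at a fixed vertex $o$,*

$$1/S_o(t)\asymp\lambda^{r(t)-t}\qquad(t\ge7). \tag{4}$$

We call this graph the *core*. It is constructed in Appendix B.

### 3.3 Pendant paths

Time-dependent diagonals can be produced by a constant matrix. This is the only step that violates weak diagonal dominance.

**Proposition 3.3.** *Consider a regular run with rational data and a vertex $j$ whose totals have a known $p$-adic bound. Suppose $d_j(0)=d_j(1)=1$ and $d_j(t)$ is constant for $t\ge\tau_*$. One can set $A_{jj}=1$ and attach to $j$ two paths of each length $2,\dots,\tau_*$, with computable rational entries, so that:*

*(a) The run stays regular, and all old totals and precision messages are unchanged.*

*(b) The new rows have unit diagonal and absolute off-diagonal sums at most $1+\delta$. The new entries in row $j$ are as small as desired.*

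*(c) The path matrices are invertible, and eliminating them changes $A_{jj}$ to $d_j(\tau_*)$.*

*(d) The errors sent to $j$ by the paths vanish for $t\ge\tau_*$. If $e_j(t)$ is eventually zero, so are all errors on the paths.*

The proof is in Appendix C.

## 4 From precisions to approximate solutions

### 4.1 Multipliers

A *multiplier* with input vertex $i$ and hub vertex $h$ consists of four new vertices $\ell=\ell_{\sigma\tau}$, where $\sigma,\tau=\pm1$, and a new output vertex $k$. They have unit diagonal, and

$$A_{h\ell}=\tau\theta,\qquad A_{\ell h}=\tfrac12,\qquad A_{\ell i}=-\tfrac\sigma2,\qquad A_{k\ell}=-\tfrac{\sigma\tau}4 .$$

Here $0<\theta\le\frac18$, and we require $S_h(t)\ne\pm\theta/2$ for all $t$.

Put $w=\tau\theta/2$. For $t\ge1$ we have $\Lambda_{\ell h}(t)=-w$, and these four messages cancel at the hub. Moreover,

$$D_{h\ell}(t)=S_h(t)+w,\qquad S_\ell(t+1)=\frac{S_h(t)}{S_h(t)+w},$$

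while $S_\ell(1)=1-w$. So a multiplier preserves regularity and changes no old total.

For $t\ge2$ we have $\varepsilon_{\ell h}(t)=-\sigma w\,e_i(t-2)$, so the errors cancel at the hub too. Substitution in (3) gives

$$e_\ell(t+1)=\frac\sigma2e_i(t)-\frac12e_h(t)+\sigma\tau\theta\,\frac{e_i(t)-e_i(t-2)}{4S_h(t)}, \tag{5}$$

$$e_k(t+2)=\theta\,\frac{e_i(t)-e_i(t-2)}{4S_h(t)}. \tag{6}$$

Thus a multiplier reads the total of its hub without disturbing it.

### 4.2 Removing the errors of the core

Theorem 2.2 concerns every $\mathbf b$, so we must control the mean messages in the core. We make their errors vanish in finite time.

Attach to each core vertex $j$ a one-way cycle $j\to j_1\to j_2\to j_3\to j$. The three new vertices have unit diagonal, and the entries along the cycle are $-1,-1,-1,\gamma$. The core together with these cycles is the *plant*. Let $\mathbf B$ be its matrix, with zero diagonal on the core. Eliminating the new vertices gives $\mathbf C+\gamma\mathbf I$, so we can choose an arbitrarily small rational $\gamma\ne0$ that makes $\mathbf B$ invertible.

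For $t\ge60$ consider (3) on the plant, with a time-dependent input $\tilde b_j(t)$:

$$S_je_j=\tilde b_j+\sum_{k\in\text{plant}}\varepsilon_{kj},\qquad\varepsilon_{ji}(t+1)=-\frac{B_{ij}}{D_{ji}(t)}(S_je_j-\varepsilon_{ij})(t). \tag{7}$$

Number the colours $0,1$. The *class* of a pair $(j,t)$ is $t+\operatorname{colour}(j)$ modulo $2$. The variables $e_j(t)$ and $\varepsilon_{kj}(t)$ belong to this class, and the two classes do not interact.

**Proposition 4.1.** *One can compute rational numbers $F(i,t';j,t)$ with the following property. Suppose that for $90\le t'\le110$,*

$$\tilde b_i(t')=\sum_{j,t}F(i,t';j,t)\,\bigl(e_j(t)-e_j(t-2)\bigr), \tag{8}$$

*where $62\le t\le80$ and $(j,t)$ has the class of $(i,t')$. Suppose that $\tilde{\mathbf b}$ vanishes at all other times from $60$ on. Then every solution of (7) vanishes for $t\ge111$.*

The proof is in Appendix D.

We realize each term of (8), including zero terms, by a *gate*. Take two multipliers with input $j$, with $\theta=\frac18$, and with new hubs. The first hub has diagonal $d^*$ at the single time $t$ and $1$ at all other times. The second has diagonal $1$ throughout.

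A new vertex takes half the difference of the two outputs. A one-way chain with unit diagonal carries this value to $i$, so that the whole route from $j$ to $i$ has $t'-t$ edges. The entries along the chain are $-1$, except for a last entry $\gamma'$ in row $i$.

Since $t'-t\le48$, formula (6) applies to everything the gate delivers from time $60$ on. It delivers zero except at time $t'$, when it delivers

$$-\frac{\gamma'\theta}{8}\Bigl(\frac1{d^*}-1\Bigr)\bigl(e_j(t)-e_j(t-2)\bigr).$$

For all but finitely many $\gamma'$, this coefficient equals $F(i,t';j,t)$ for a rational $d^*\notin\{0,\pm\theta/2\}$. In particular $\gamma'$ can be arbitrarily small.

### 4.3 The matrix

*Proof of Theorem 2.2.* Take the plant and all gates. Add a separate one-way cycle of four vertices, with unit diagonal and entries $-\lambda$. Use one of its vertices as the input of a multiplier with hub $o$. For this multiplier choose $\theta$ small in the real sense, and so large $p$-adically that $S_o(t)\ne\pm\theta/2$ for all $t$. Finally, apply Proposition 3.3 at each core vertex and at the first hub of each gate. This defines $\mathbf A$.

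The graph depends only on the machine. It is bipartite, because each gate joins pairs of the same class. The run is regular by Propositions 3.2 and 3.3 and Section 4.1. Outside the pendant paths, all absolute off-diagonal row sums are at most $1$, once the finitely many adjustable entries are small enough. Hence $\|\mathbf I-\mathbf A\|_\infty\le1+\delta$.

Suppose $\mathbf{Ax}=0$. Then $\mathbf x$ vanishes on the separate cycle. In each multiplier $x_\ell=(\sigma x_i-x_h)/2$, so its output and its contribution to the hub's equation are zero. Therefore the gates contribute nothing. Eliminating the pendant paths leaves $x_h=0$ at the gate hubs and $\mathbf{Bx}=0$ on the plant. It follows that $\mathbf x=0$, so $\mathbf A$ is invertible.

Let $\mathbf b$ be arbitrary. From time $60$ on, the net error entering the plant from outside comes only from the gates. By Proposition 4.1, the errors in the plant vanish from time $111$ on. By (5), (6) and Proposition 3.3(d), the errors in the gates and pendant paths also vanish after a fixed time.

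The errors on the separate cycle are $O(\|\mathbf b\|_\infty\lambda^t)$. By (4)–(6), those in the multiplier at $o$ are $O(\|\mathbf b\|_\infty(\lambda^t+\lambda^{r(t)}))$. Since $r$ changes by at most one per step, we have $r(t)\le r(0)+t$, and the upper bound follows.

Let $\mathbf b^\circ$ equal $1-\lambda$ on the separate cycle and $0$ elsewhere. Each error on that cycle is then $-\lambda^{t+1}$. At the output $k$ of the multiplier at $o$,

$$|e_k(t+2)|=\frac{\theta(1-\lambda^2)\lambda^{t-1}}{4|S_o(t)|}\asymp\lambda^{r(t+2)}\qquad(t\ge7).$$

The cycle itself supplies a lower bound at the finitely many earlier times. All these estimates hold vertex by vertex, so they pass to the red-black schedule. $\square$

## 5 Conclusions

For matrices with unit diagonal, $\|\mathbf I-\mathbf A\|_\infty<1$ guarantees convergence of GaBP, while under any bound greater than $1$ convergence is undecidable. The sufficient condition of [4] can be extended to particular families, but it cannot be completed effectively. By Corollary 2.3(a), no computably enumerable collection of algorithmic sufficient tests covers all convergent matrices. By Tarski's decision procedure [12], even for one fixed size no criterion is a first-order formula over the real field with rational coefficients. This excludes finite combinations of spectral radius tests, semidefinite feasibility tests and linear stability tests at fixed points.

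The examples are large and rely on exact cancellations. They give no undecidability result for symmetric matrices, generic matrices or floating point arithmetic. We also leave open whether convergence of all messages, rather than of the approximate solutions, is decidable.

## Appendix A. Construction of the recurrence

We prove Proposition 3.1.

Let $\mu$ be the product of the primes assigned to the machine. As in [3], one machine step sends a code $n$ to $\alpha_{n\bmod\mu}\,n$, where $\alpha_0,\dots,\alpha_{\mu-1}$ are fixed positive rationals. For unused residues put $\alpha_i=1$. Choose an odd prime $p\nmid\mu$, and define $\beta_i\in\mathcal O$ by $1+p\beta_i=\lambda^{\operatorname{ord}_2\alpha_i}$.

For $Y=(y,y',\mathbf a,\mathbf c)\in\mathbb Q^{2+2\mu}$ put

$$P(Y)=(y-1,\ y'+1,\ \pi\mathbf a,\ \pi\mathbf c),\qquad Q(Y)=(a_0y',\ 0,\ \boldsymbol\alpha,\ \boldsymbol\beta),$$

where $(\pi\mathbf a)_i=a_{i+1\bmod\mu}$.

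The *ideal* sequence starts at $\hat Y_0=(n,0,\boldsymbol\alpha,\boldsymbol\beta)$, where $n$ is the initial code. It applies $Q$ when $\hat y_k=0$ and $P$ otherwise. A *round* that starts with code $n'$ lasts $n'+1$ steps and performs one machine step. Put $r_k=\operatorname{ord}_2(\hat y_k+\hat y'_k)$, so that $r(t)=r_{\lfloor t/N\rfloor}$. If $\hat Z_k$ is the indicator of $\hat y_k=0$, then

$$1+p\hat Z_k\hat c_{k,0}=\lambda^{r_{k+1}-r_k}.$$

Take a large integer $\nu_0\ge n$ and a constant $\zeta\in\mathcal U$. Put $\nu_k=\nu_0+k$, $Y_{-1}=Y_0=\hat Y_0$ and $z_0=1$, and define

$$Z_k=\frac1{1+p\nu_k^5y_k^{10}},\qquad z_{k+1}=\zeta z_k(1+pZ_kc_{k,0}),$$

$$Y_{k+1}=(1-Z_k)P(Y_k)+Z_kQ(Y_k)+\frac{Y_{k-1}}{1+p\nu_k^5}. \tag{9}$$

The last term makes the recurrence reversible. All coordinates stay in $\mathcal O$, and $z_k\in\mathcal U$.

**Accuracy.** The constants in $O(\cdot)$ depend only on the machine and on $p$. The first code is at most $\nu_0$, and each later code is at most a constant times the length of the preceding round. Hence $\|\hat Y_k\|_\infty=O(\nu_k)$, a round lasts $O(\nu)$ steps, and $\nu$ changes by a bounded factor during a round.

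Assume inductively that $\|Y_j-\hat Y_j\|_\infty\le1/\nu_j$ for $j\le k$. Then $|y_j|\le1/\nu_j$ if $\hat y_j=0$, and $|y_j|\ge\frac12$ otherwise. In both cases $Z_j-\hat Z_j=O(\nu_j^{-5})$. So $Y_{j+1}$ is the correct branch applied to $Y_j$, plus $O(\nu_j^{-4})$.

The map $P$ is an isometry, and $Q$ resets $y',\mathbf a,\mathbf c$ exactly. The errors in these coordinates are therefore $O(\nu^{-3})$ through step $k+1$. Since $Q$ does not read $y$, the error in $y$ is $O(\nu^{-2})$ at the start of each round, and it remains so during the round. For $\nu_0$ above a computable constant, this closes the induction.

It follows that

$$1+pZ_kc_{k,0}=\lambda^{r_{k+1}-r_k}\bigl(1+O(\nu_k^{-3})\bigr).$$

These relative errors are summable. Increasing $\nu_0$ if necessary, we obtain

$$\tfrac12\le z_k\,\zeta^{-k}\lambda^{r_0-r_k}\le2 . \tag{10}$$

**Reduction to reciprocals.** Put $X_k=(Y_k,Y_{k-1},\nu_k,z_k,\zeta)$, and let $M_0$ be its number of coordinates. By (9), both $X_{k+1}$ and $X_{k-1}$ are obtained from $X_k$ by ring operations in $\mathcal O$ and reciprocals of elements of $\mathcal U$.

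Start a list of sequences, indexed by $k\ge1$, with $1$ and the $M_0$ sequences $1+pX_{k,i}$. Allow the list to be extended by the reciprocal of any $\mathcal U$-valued sequence in its rational span. If $\xi$ is $\mathcal O$-valued and lies in the span, append $1/(1+p\xi)$, then $1/(1-p\xi)$, and then the reciprocal of their average. The last of these is $1-p^2\xi^2$. Thus squares can be brought into the span, and so can products, by polarization.

After finitely many extensions, independent of $n$, $\nu_0$ and $\zeta$, the span contains all coordinates of $X_{k\pm1}$. Append $1/z_k$ last. This fixes $M$ and $N$.

Now set $\zeta=\lambda^{-N}$, and let $f_i(t)$ be the $i$-th sequence evaluated at $k=\lfloor t/N\rfloor+3$. Properties (a) and (b) hold by construction, and (c) follows from (10). $\square$

## Appendix B. Construction of the core

We prove Proposition 3.2. Multiplying all matrix entries and diagonals by $\eta$ multiplies all totals and precision messages by $\eta$. We may therefore work with the unscaled weights below, factor each as $1\cdot w$, and choose $\eta$ so that $\|\mathbf C\|_\infty=\frac12$. In the unscaled run, $d_j(0)=d_j(1)=1/\eta$.

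### B.1 Wires

The core consists of *junctions*, joined by *direct edges* of weight $-1$ and by *wires*. A wire with gain $r\neq 0$ from $u$ to $v$ is a path $u-s_1-s_2-s_3-v$ with weights $1,1,1,r$. Its gain from $v$ to $u$ is $1/r$. Parametrize its eight precision messages as follows.

| position | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| edge | $s_1\to u$ | $u\to s_1$ | $s_1\to s_2$ | $s_2\to s_3$ | $s_3\to v$ | $v\to s_3$ | $s_3\to s_2$ | $s_2\to s_1$ |
| message | $\xi_0$ | $-1/\xi_1$ | $\xi_2$ | $-1/\xi_3$ | $r\xi_4$ | $-1/\xi_5$ | $\xi_6$ | $-1/\xi_7$ |

Regard the $\xi_a$ as the values of eight *particles*, each advancing by one position modulo $8$ per step. By (2), a particle's value changes as it passes a vertex according to

$$u:\ \xi\mapsto S_u-\xi,\qquad v:\ \xi\mapsto \frac{S_v}r-\xi,\qquad s_2:\ \xi\mapsto\xi+d,\qquad s_1,s_3:\ \frac1\xi\mapsto\frac1\xi-d, \tag{11}$$

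where $d$ is the current diagonal there.

At every step two particles meet at each inner vertex. The total there is nonzero exactly when the incoming value of one and the outgoing value of the other have nonzero sum. The pivots along the wire are nonzero as long as all values are finite and nonzero.

Suppose the inner diagonals are zero, and let $\Lambda(t)$ be the message that the wire delivers to $v$. Then (11) gives

$$\Lambda(t+4)-\Lambda(t-4)=rS_u(t)-S_v(t-4). \tag{12}$$

The same identity holds at $u$, with gain $1/r$. It is a form of the non-backtracking recurrence behind the Ihara-Bass formula [1].

### B.2 Junctions

Put $K_i=N$ for $i\le M_0$ and $K_i=N-5(i-M_0)$ for $i>M_0$. Thus every $K_i\ge4$. Let $\mathcal S$ be the rational span of the sequences $T^kf_i$ with $|k|\le K_i$.

For each such pair $(i,k)$, create one *plain* junction if $i\le M_0$. If $i>M_0$, create an *input* junction and an *output* junction, joined by a direct edge. Take four copies of everything. Colour two copies of each junction red and two black, so that direct edges join different colours. Let $J$ be the number of junctions of each colour, and put

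$$q=24(J-1)-1,\qquad\kappa=\frac{q+1}q .$$

We prescribe the sum $I_j$ of the messages arriving through wires, and the message $h_j$ arriving through the direct edge.

| junction | $I_j$ | $h_j$ |
|---|---|---|
| plain | $T^kf_i$ | $0$ |
| input, $k\ge0$ | $T^{k+1}g_i$ | $1$ |
| output, $k\ge0$ | $1$ | $T^kf_i$ |
| input, $k<0$ | $T^{k+1}g_i$ | $-\kappa^{-1}T^{k-1}g_i$ |
| output, $k<0$ | $-\kappa T^kf_i$ | $T^kf_i$ |

On a direct edge $jj'$, rule (2) says $Th_{j'}=1/I_j$. The table satisfies this in both directions.

The prescribed totals $S_j=I_j+h_j$ never vanish. In the first three rows they are congruent to $1$ or $2$ modulo $p$. In the fourth row $(q+1)S_j\equiv1\pmod p$. In the last row $S_j=-T^kf_i/q$.

Take for $o$ an output junction with $(i,k)=(M,-1)$. Its prescribed total satisfies (4), by Proposition 3.1(c).

The plain and output totals span $\mathcal S$. We claim that

$$H_j:=T^4I_j+qT^{-4}I_j+(q+1)T^{-4}h_j\in\mathcal S .$$

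- At a plain junction, any shift beyond $\pm N$ is reduced by Proposition 3.1(b) to shifts of size at most $4$.
- At an input junction, only constants and shifts of $g_i$ of size at most $K_i+5$ occur. Proposition 3.1(a) applies, since $K_i+5\le K_{i'}$ for $i'<i$.
- At an output junction with $k\ge0$, we get $H_j=(q+1)(1+T^{k-4}f_i)$.
- At an output junction with $k<0$, the choice of $\kappa$ cancels the oldest term, leaving $H_j=-\kappa T^{k+4}f_i$.

This proves the claim. Since every junction has a twin of its own colour, we can write

$$H_v=\sum_{u\ne v}R_{vu}S_u, \tag{13}$$

where the sum is over junctions of the colour of $v$. The rational coefficients depend only on the machine.

Six wires from $u$ to $v$ with gains $2s,2s,2s,2s,-s,-s$ have total gain $6s$ in this direction and $0$ in the other. For each ordered pair $u\ne v$ of the same colour, insert two such groups, with nonzero parameters satisfying $6(s+s')=R_{vu}$. Every junction now has $q+1$ wires, and the total gain from $u$ to $v$ is $R_{vu}$. The graph is bipartite.

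### B.3 The target run

From time $7$ on, drive all wires by the prescribed totals, with zero inner diagonals and arbitrary initial particle values. Let $I'_v$ be the sum of the messages they deliver to $v$. By (12) and (13), for $t\ge11$,

$$I'_v(t+4)-I'_v(t-4)=H_v(t)-(q+1)S_v(t-4)=I_v(t+4)-I_v(t-4).$$

Thus $I'_v=I_v$ forever, provided this holds at times $7,\dots,14$.

During these eight times, each particle arrives once at each end of its wire. Changing its message to $u$ by $\chi$ changes its message to $v$ by $-r\chi$. Make opposite changes in two wires from $u$ to $v$ with different gains. This alters one chosen value $I'_v(t)$ by any desired amount, and it alters no other sum in the window. We can therefore meet all the conditions.

Let $\Theta$ bound the $p$-adic sizes of all $I_j(t)$ and $h_j(t)$, and of their quotients by the wire gains. Call a wire *separated* if its eight values have distinct $p$-adic sizes, all greater than $\Theta$. With zero inner diagonals, (11) then preserves the size of each particle. So the wire stays separated and regular.

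The wires come in pairs with equal gain, and opposite changes within such a pair alter none of the sums $I'_v(t)$. Using changes of rapidly increasing $p$-adic size, we make every wire separated. The result is a regular run for $t\ge7$, with all diagonals zero and with the prescribed junction totals. We call it the *target run*.

### B.4 Reaching the target

At times $0$ and $1$ the actual run is regular, by diagonal dominance. From time $2$ on, choosing a diagonal is equivalent to choosing a total.

**Times $2,\dots,5$.** At inner vertices, choose diagonals so small $p$-adically that particle sizes do not change, avoiding the one value that makes the total zero. Choose the junction totals one after another, with rapidly increasing $p$-adic sizes.

Every particle passes a junction exactly once in these four steps. We can thus make every wire separated, with all its particles larger than all target particles. We can also make the direct message arriving at each $j$ at time $6$ smaller than $I_j(6)$ in $p$-adic size.

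**Time $6$.** Use zero inner diagonals. Set each junction total to $I_j(6)$ plus the actual direct message. This total has the size of $I_j(6)$, so it is nonzero and particle sizes are preserved. At time $7$ the direct messages equal $h_j(7)$. From now on use the prescribed junction totals, so that the direct messages remain correct.

**Times $7,\dots,14$.** We correct each wire separately. Fix $t\in\{7,8\}$, and label by $0,2,4,6$ the particles in those positions at time $t$. They meet only one another, so the two choices of $t$ can be treated independently. The *deviation* of a particle is its value minus its target value. We use five diagonal values, and leave zero all others that these particles encounter.

| time | $t$ | $t+2$ | $t+3$ | $t+4$ | $t+6$ |
|---|---|---|---|---|---|
| vertex | $s_2$ | $s_2$ | $s_1$ | $s_2$ | $s_2$ |
| particles | $2,6$ | $0,4$ | $6,4$ | $2,6$ | $0,4$ |

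The first two choices give particles $6$ and $4$ arbitrary values $\xi$ and $\xi'$ at time $t+3$. At that time, let $\Delta$ be the deviation of particle $2$ minus that of particle $6$. Let $\Delta'$ be the deviation of particle $0$ minus that of particle $4$. These differences do not depend on the first two choices. By the sizes arranged earlier, $\Delta$ and $\Delta'$ are nonzero and distinct.

By (11), the third choice can send $(\xi,\xi')$ to $(\xi+\Delta,\xi'+\Delta')$, provided these four values are nonzero and

$$\Delta'\xi(\xi+\Delta)=\Delta\,\xi'(\xi'+\Delta'). \tag{14}$$

The deviations then agree within each of the pairs $\{2,6\}$ and $\{0,4\}$. The last two choices remove them.

Since $\Delta\Delta'(\Delta-\Delta')\ne0$, equation (14) defines a smooth conic. It passes through the origin, so it has infinitely many rational points.

We check that regularity excludes only finitely many of them. Each particle value either belongs to a separated run or has the form $\pm\xi+\text{const}$ or $\pm\xi'+\text{const}$. At each meeting at $s_2$ during times $t,\dots,t+6$, exactly one of the two values to be added is nonconstant. At each meeting at $s_1$ or $s_3$ during those times, the particles come from different pairs and at least one value is nonconstant. Each regularity condition therefore excludes at most a line, and a line meets the conic in at most two points. A suitable rational point can be found by search.

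From time $15$ on, all messages agree with the target run, so all diagonals are zero. The particle sizes are then constant, which gives a computable $p$-adic bound on all totals. $\square$

## Appendix C. Construction of the pendant paths

We prove Proposition 3.3. It suffices to produce a jump of any rational height $\chi$ in the diagonal at a given time $\tau\ge2$.

Take a path $1,\dots,\tau$ with unit diagonal and

$$A_{12}=-1,\qquad A_{k,k\pm1}=-\tfrac12\quad(1<k<\tau),\qquad A_{\tau,\tau-1}=-y,\quad0<y<1 .$$

Every contiguous principal block is irreducibly diagonally dominant, and hence invertible. Let $\phi_a$ be the $(1,1)$ entry of the inverse of the leading $a\times a$ block, and put $\phi_0=0$. Consecutive entries in the first column of this inverse differ by $1$, which gives

$$\phi_a=a\quad(a<\tau),\qquad\phi_\tau=\tau-1+\frac y{1-y}.$$

So $\phi_\tau$ can be any rational greater than $\tau-1$.

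Attach the path by $A_{1j}=\delta$ and $A_{j1}=w/\delta$. It sends to $j$ the message $-w\phi_{\min(t,\tau)}$. Use two such paths, with $w=\omega$ and $w=-\omega$, and with final values $\phi_\tau$ and $\phi_\tau+\chi/\omega$. Their messages sum to $0$ before time $\tau$ and to $\chi$ from then on. This gives the required jump and (c). Taking $\omega$ small gives (b).

Each total or pivot at a path vertex $k$ at time $t$ is a Schur complement in a tridiagonal matrix. That matrix is either a contiguous block of the path, or a block on $j,1,\dots,a$ whose first diagonal entry is $D_{j1}(t-k)$. In the second case, writing $s=t-k$, its determinant is a nonzero multiple of

$$D_{j1}(s)-w\phi_a=S_j(s)+w\bigl(\phi_{\min(s,\tau)}-\phi_a\bigr). \tag{15}$$

The case $a=0$ covers the pivot $D_{j1}$ itself. By induction on time, regularity follows if (15) never vanishes.

When the two indices agree, (15) equals $S_j(s)\ne0$. For different indices below $\tau$, choose $\omega$ so large $p$-adically that the second term exceeds the bound on $S_j$. Then choose $\phi_\tau>\tau+|\chi/\omega|$ so large $p$-adically that the same holds, for both paths, when exactly one index is $\tau$. These choices are compatible with $\omega$ being small in the real sense. This proves (a).

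By Lemma 2.1, the last vertex sends zero error from time $1$ on. Inductively, all errors travelling towards $j$ vanish from time $\tau$ on. Once $e_j$ also vanishes, $j$ sends zero error into the path, and this propagates to the end. This proves (d). $\square$

## Appendix D. Finite termination on the plant

We prove Proposition 4.1, working within one class.

**Lemma D.1.** *Let $\sigma=\pm1$. Suppose rational numbers $z_{ji}(t)$, given on the core edges in one class over at least $12$ consecutive times $t\ge15$, satisfy*

$$z_{ji}(t+1)=\Bigl(\frac{B_{ij}}{D_{ji}(t)}\Bigr)^{\sigma}z_{ij}(t).$$

*If $\sum_kz_{kj}(t)$ is independent of $t$ for each core vertex $j$, then $z=0$.*

*Proof.* If $z$ vanishes on an edge at one time, it vanishes on that edge throughout, in both directions. Two steps of the recurrence give

$$z_{ij}(t+1)=\Bigl(-\frac{\Lambda_{ji}(t)}{D_{ij}(t)}\Bigr)^{\sigma}z_{ij}(t-1). \tag{16}$$

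The factor is never $1$, because $D_{ij}+\Lambda_{ji}=S_i\ne0$. Consequently, if $z$ vanishes on all but one of the edges at a vertex, it vanishes on the last edge too.

Consider the middle vertex $s_2$ of a wire. For its two incoming edges, the factors in (16) are $(-\xi_1/\xi_7)^\sigma$ and $(-\xi_5/\xi_3)^\sigma$. Since particles keep their sizes, there are constants $c_1,c_3\ge0$ with

$$|z_{s_1s_2}(t)|_p=c_1|\xi_0(t)|_p^{-\sigma},\qquad|z_{s_3s_2}(t)|_p=c_3|\xi_4(t)|_p^{-\sigma}.$$

Take four successive times of the class. Each of these two sequences, unless it is zero, has a unique maximum there, and the two maxima occur four time steps apart.

Suppose they are not both zero, and let $V$ be the larger maximum. At a time when $V$ is attained, $z_{s_1s_2}+z_{s_3s_2}$ has size exactly $V$. At a time when neither nonzero sequence attains its maximum, the sum has smaller size. This contradicts its constancy.

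So $z$ vanishes on both edges at $s_2$. By the first paragraph it vanishes on every wire. It then vanishes on the direct edges, since each junction has at most one. $\square$

**Recovering the state.** Consider a rational solution of (7) with zero input, and suppose that $e_j(t)=e_j(t-2)$ for $62\le t\le80$ in the chosen class. Let $y_j$ be the common value at $j$. Apply Lemma 2.1 to (7), with matrix $\mathbf B$ and this vector $\mathbf y$. The quantities

$$z_{ji}=\varepsilon_{ji}-\Lambda_{ji}y_i+B_{ij}y_j$$

satisfy the recurrence of Lemma D.1 with $\sigma=1$, and $\sum_kz_{kj}=(\mathbf{By})_j$.

On one-way edges they vanish from time $61$ on. Lemma D.1 then gives $z=0$ on the core during $[61,80]$. Hence $\mathbf{By}=0$, so $\mathbf y=0$ and $\varepsilon(61)=0$.

We have shown that, as rational linear maps of $\varepsilon(60)$, the observed differences have a kernel contained in that of $\varepsilon(61)$. Therefore $\varepsilon(61)$, and with it $\varepsilon(90)$, is a computable rational linear function of those differences. The resulting identity also holds for real solutions.

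**Steering the state.** Through the input, we can prescribe each $E_j(t)=S_j(t)e_j(t)$ freely for $90\le t\le109$. We claim that these choices can give the core errors $\varepsilon(110)$ any values.

Otherwise some nonzero rational functional $\sum z_{ji}(110)\varepsilon_{ji}(110)$ is independent of the choices. Define $z$ backwards in time by

$$z_{ij}(t)=\frac{B_{ij}}{D_{ji}(t)}\,z_{ji}(t+1).$$

By (7), the coefficient of $E_j(t)$ in the functional is $-\sum_iz_{ij}(t)$, so all these sums vanish. Lemma D.1 with $\sigma=-1$ gives $z=0$, a contradiction.

We can therefore choose the input, linearly in $\varepsilon(90)$, so that the errors on all core edges vanish at time $110$. Choose the input at time $110$ so that $e_j(110)=0$ throughout the plant. Then the errors on all plant edges, including the one-way edges, vanish at time $111$. They remain zero afterwards.

Composing this linear choice with the recovery of $\varepsilon(90)$ gives the coefficients in (8). $\square$
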